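\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\rank}{\operatorname{\mathbf{rank}}}
\newcommand{\nul}{\operatorname{\mathbf{null}}}
\newcommand{\spn}{\operatorname{\mathbf{span}}}
\newcommand{\col}{\operatorname{\mathbf{col}}}
\newcommand{\diag}{\operatorname{\mathbf{diag}}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\epf}{\hspace*{\fill}$\Diamond$\medskip}

\begin{document}

\title{\Large\bf Least Index of a Freely Connected NDS with Descriptor Form Subsystems: Rank Conditions and a Sharp Complexity Threshold}
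\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper investigates the least index $\nu^*$ of a networked dynamic system (NDS) built from given linear descriptor form subsystems. The value $\nu^*=1$ means that a causal/impulse free NDS can be constructed. Subsystems may be rectangular, the whole NDS is assumed square, and the subsystem connection matrix is an arbitrary constant real matrix. Necessary and sufficient conditions are derived for $\nu^*\le2$ and for $\nu^*\le3$, in which every rank is computed from a single subsystem. For rational data with finite $\nu^*$, a randomized polynomial time algorithm finds connections with index at most $\max\{\nu^*,2\nu^*-4\}$, which is the optimum whenever $\nu^*\le4$. Unless NP\,=\,RP, this guarantee cannot be improved at any value of $\nu^*$: for each fixed $k\ge5$, it is NP-hard to distinguish $\nu^*=k$ from $\nu^*\ge2k-4$. For each fixed $k\ge6$, deciding $\nu^*\le k$ is complete for the existential theory of the reals. The case of one subsystem is index minimization by static output feedback.
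\end{abstract}

\section{Introduction}

When a plant is modeled by joining models of its components, differential or difference equations usually appear together with algebraic constraints. The result is a descriptor system, and its index measures how far it is from a state space model \cite{Dai,KM}. With index $k$, the solution contains up to $k-1$ derivatives of the forcing terms in continuous time, and anticipates them by up to $k-1$ steps in discrete time. Index one corresponds to impulse freeness and causality. Indices two and three are typical of circuits and constrained mechanisms, and numerical integration becomes harder as the index grows.

Reduction of the index to one is well understood. A square descriptor system can be made regular and of index one by static output feedback exactly when it is impulse controllable and impulse observable \cite{Dai,BMN}. In \cite{Zhou}, Zhou raises the corresponding question for a networked dynamic system (NDS) with possibly rectangular descriptor subsystems. There the design variable is the subsystem connection matrix, and the aim is a test performed on each subsystem separately. For systems that cannot be brought to index one, condensed forms are used in \cite{BGM} to display a part that feedback cannot remove and to minimize the index by state feedback. The number of impulse modes under decentralized output feedback is studied in \cite{YW}. In \cite{IT}, the index of a given circuit is minimized over the formulations offered by hybrid analysis. Stabilization by unconstrained static output feedback has recently been proved NP-hard \cite{Lof,ACNT}, but this concerns finite eigenvalues only.

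To the best of our knowledge, the least index reachable through static connections, or through static output feedback, has not been determined beyond the value one. The difficulty is that genericity arguments stop working. If one connection matrix gives index one, then almost all do. On the other hand, there are systems with least index $k$ for which almost every connection matrix gives index $2k-1$.

This paper determines how far the problem is tractable, for a square NDS whose connection matrix is real, constant and otherwise unrestricted. Indices two and three are characterized by ranks of subsystem matrices and their sums. For rational data, index four can still be reached in randomized polynomial time whenever it is reachable. From five on, the problem is NP-hard. More precisely, if the least index is $k\ge5$, then an index at most $2k-4$ can be found in randomized polynomial time, while finding a smaller one is NP-hard. The algorithm rests on a result of representation theory \cite{Boos}: a matrix with zero cube, together with a subspace, decomposes into blocks from a finite list.

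Section II gives the model and some preliminary results. Requirements on subsystems are derived in Section III. Section IV presents the algorithmic guarantee and the matching hardness results. Section V concludes the paper, and an appendix contains the proofs of the theorems.

The following notation is used. $\nul(\cdot)$ and $\spn(\cdot)$ denote the null space and the column space, while $\col\{\cdot\}$ and $\diag\{\cdot\}$ arrange blocks vertically and diagonally. $E^\dagger$ is the Moore--Penrose inverse of $E$, and $e_j$ is a unit coordinate vector. The degree of a rational function of $s$ is the degree of its numerator minus that of its denominator. The degree of a rational matrix is the largest degree of its entries, and the matrix is proper if this is not positive. A property holds generically if it holds outside a proper algebraic subset. RP is the class of problems decidable in randomized polynomial time without false positive answers. $\exists\mathbb R$ is the class of problems reducible in polynomial time to real solvability of polynomial equations \cite{SS}.

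\section{System Description and Some Preliminaries}

Consider an NDS with $N$ subsystems, in which the $i$-th subsystem is described by
\begin{align}
E(i)\delta(x(t,i))&=A(i)x(t,i)+B(i)v(t,i),\nonumber\\
z(t,i)&=C(i)x(t,i). \label{eq:sub}
\end{align}
Here $\delta$ is the time derivative or the forward shift, and $v(t,i)$ and $z(t,i)$ are the internal input and output. External signals are omitted, as they do not affect the index. With $v(t)$ and $z(t)$ the stacked vectors, of dimensions $n_v$ and $n_z$, the subsystems are connected by
\begin{equation}
v(t)=\Phi z(t).
\end{equation}
The subsystem connection matrix (SCM) $\Phi$ may be any real $n_v\times n_z$ matrix.

Let $E,A,B,C$ be the block diagonal matrices formed from the subsystem matrices, and put $A_\Phi=A+B\Phi C$. Each $E(i)$ may be rectangular, but $E$ is assumed throughout to be square, of size $n\times n$.

The model of \cite{Zhou} also allows a direct term from $v(t,i)$ to $z(t,i)$. It takes the form (\ref{eq:sub}) when $v(t,i)$ is appended to the state. This does not change the index under a well-posed SCM. Regularity of the overall pencil is the only solvability requirement imposed here.

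\begin{definition}
If $\det(sE-A_\Phi)\not\equiv0$, the NDS is regular. Its index $\nu(\Phi)$ is then the least integer $k\ge1$ such that
\[
R_\Phi(s)=(sE-A_\Phi)^{-1}
\]
has degree at most $k-1$. Otherwise $\nu(\Phi)=\infty$. The least index is $\nu^*=\min_\Phi\nu(\Phi)$.
\end{definition}

This is the usual nilpotency index, except that index zero is counted as one. A finite index is at most $n$.

A right chain of length $k$ is a sequence $x_1,\dots,x_k$ with $Ex_1=0$ and $Ex_{j+1}=A_\Phi x_j$. A left chain is a sequence of rows with $y_1E=0$ and $y_{j+1}E=y_jA_\Phi$.

\begin{lemma}\label{lem:chain}
Let $k\ge1$.
\begin{itemize}
\item $\nu(\Phi)\le k$ if and only if every right chain of length $k+1$ has $x_1=0$.
\item Let $x_1,\dots,x_{k+1}$ be a right chain. Then $x_1$ starts a right chain of length $k+2$ if and only if $y_1A_\Phi x_{k+1}=0$ for every left chain of length $k+1$.
\end{itemize}
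\end{lemma}

\pf{Proof} For a regular pencil, the first statement is read from the Weierstrass form \cite{Gan}. A singular square pencil has a polynomial null vector. Its coefficients in decreasing order, followed by zeros, give chains of every length with $x_1\ne0$.

In the second statement, write the longer chain as $x_1$, $x_2+x_1'$, \dots, $x_{k+1}+x_k'$, $x_{k+1}'$. It exists exactly when $x_1',\dots,x_k'$ can be chosen as a chain with $Ex'_{k+1}-A_\Phi x'_k=A_\Phi x_{k+1}$. The left null vectors of this block bidiagonal system are the rows $[y_{k+1}\ \cdots\ y_1]$ formed from left chains. \epf

The next result is standard, see for example \cite{Tian}.

\begin{lemma}\label{lem:rank}
For real matrices of compatible sizes, the largest rank of $F+P\Delta Q$ over all $\Delta$ is $\min\{\rank[F\ \ P],\ \rank\col\{F,Q\}\}$. It is attained generically.
\end{lemma}

A \emph{pair} $(J,K)$ consists of a square matrix $J$ with $J^3=0$ and a subspace $K$ of the space on which $J$ acts. The subspace need not be invariant. For invertible $S$, the pairs $(J,K)$ and $(S^{-1}JS,S^{-1}K)$ are called similar. Over the complex numbers, there are only finitely many similarity classes of indecomposable pairs \cite{Boos}. This is the case of $3$-nilpotent matrices and a maximal parabolic subgroup in that paper. We need its real version.

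\begin{lemma}\label{lem:finite}
There are a real number field $\mathbb K$ and a finite list of pairs defined over $\mathbb K$, such that every real pair is similar to a direct sum of pairs from the list.
\end{lemma}

\pf{Proof} A real pair is a direct summand of its complexification, regarded as a real pair. By the Krull--Schmidt theorem, each real indecomposable pair is therefore a real summand of one of the finitely many complex ones. Hence there are finitely many real indecomposable classes, and finitely many classes in each dimension. The existence of a given number of mutually nonsimilar pairs in a given dimension is a first order statement. By Tarski's transfer principle, every class has a representative with real algebraic entries. Let $\mathbb K$ be generated by the entries of the indecomposable representatives. \epf

\section{Subsystem Requirements for a Low Index NDS}

We first locate $\nu^*$ within a factor of two. Let $\alpha(i)$ be the least nonnegative integer such that $[sE(i)-A(i)\ \ B(i)]$ has a rational right inverse of degree at most $\alpha(i)$. Define $\beta(i)$ in the same way from left inverses of $\col\{sE(i)-A(i),C(i)\}$. The value is $\infty$ if no such inverse exists. Put $\alpha=\max_i\alpha(i)$ and $\beta=\max_i\beta(i)$.

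\begin{theorem}\label{th:bound}
The least index is finite if and only if $\alpha$ and $\beta$ are finite. In this case, a generic SCM $\Phi$ satisfies
\[
\max\{\alpha,\beta\}+1\le\nu^*\le\nu(\Phi)\le\alpha+\beta+1\le2\nu^*-1 .
\]
\end{theorem}

Thus the least index is controlled by the two worst subsystems, however many subsystems there are. The systems in the proof of Theorem \ref{th:hard} show that the generic index can equal $2\nu^*-1$.

To obtain exact conditions, define
\begin{align*}
\cV&=\{(x,v)\mid Ex=0,\ Ax+Bv\in\spn(E)\},\\
\cU&=\{(y,\eta)\mid yE=0,\ (yA+\eta C)^T\in\spn(E^T)\},
\end{align*}
in which $y$ and $\eta$ are rows. Up to coordinates, $\cV$ is the null space used in \cite[Theorem 1]{Zhou}. For $\xi=(x,v)\in\cV$ and $\mu=(y,\eta)\in\cU$, put $c(\xi)=Cx$, $b(\mu)=yB$ and
\[
M(\mu,\xi)=(yA+\eta C)E^\dagger(Ax+Bv).
\]
For a subspace of $\cV$ or $\cU$, the superscript $\circ$ denotes its annihilator in the other space with respect to $M$. Let
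\begin{gather*}
\cV_1=\{(x,0)\in\cV\mid Cx=0\},\qquad \cV_2=\cV_1\cap\cU^\circ,\\
\cU_1=\{(y,0)\in\cU\mid yB=0\},\qquad \cU_2=\cU_1\cap\cV^\circ,\\
\cP=\cU_1^\circ,\qquad \cQ=\cV_1^\circ .
\end{gather*}

\begin{theorem}\label{th:two}
$\nu^*=1$ if and only if $\cV_1$ and $\cU_1$ are zero. Moreover, $\nu^*\le2$ if and only if $\cV_2$ and $\cU_2$ are zero and
\begin{equation}\label{eq:count}
\begin{aligned}
\dim(\cV_1\cap\cP)&\le\dim b(\cU),\\
\dim(\cU_1\cap\cQ)&\le\dim c(\cV).
\end{aligned}
\end{equation}
\end{theorem}

The first statement is the classical one \cite{Dai,BMN}. The condition $\cV_1=\{0\}$ is that of \cite[Theorem 3]{Zhou}. The condition $\cU_1=\{0\}$ is not listed there, but it is needed, as the scalar system $E=A=B=0$, $C=1$ shows.

The inequalities (\ref{eq:count}) reveal that one subsystem can compensate for another. Consider the subsystem
\[
0=x_1,\quad \delta(x_1)=v_1,\quad \delta(x_2)=x_3,\quad z_1=x_2 .
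\]
By itself it violates (\ref{eq:count}), and every regular closed loop has index three. Add the static subsystem $0=x_4-v_2$, $z_2=x_4$. Then the connections $v_1=z_2$, $v_2=z_1+z_2$ give index two.

Index three requires a second bilinear form. Let $\xi=(x,0)\in\cV_2$. By the Fredholm alternative, $M(\cU,\xi)=0$ is the solvability condition of
\begin{equation}\label{eq:x2}
Ex_2=Ax,\qquad Cx_2=0,\qquad Ax_2\in\spn(E).
\end{equation}
Two solutions differ by the $x$-component of an element of $\cV_1$. Hence
\[
M_2(\mu,\xi)=(yA+\eta C)E^\dagger Ax_2
\]
is well defined on $\cQ\times\cV_2$. Dually, for $\mu=(y,0)\in\cU_2$, choose $y_2$ with $y_2E=yA$, $y_2B=0$ and $(y_2A)^T\in\spn(E^T)$. Put $M_2(\mu,\xi)=y_2AE^\dagger(Ax+Bv)$ on $\cU_2\times\cP$. On $\cU_2\times\cV_2$, both definitions give $y_2Ax_2$. Let
\begin{align*}
\cV_3&=\{\xi\in\cV_2\mid M_2(\cU_1\cap\cQ,\xi)=0\},& q&=\dim\cV_3,\\
\cU_3&=\{\mu\in\cU_2\mid M_2(\mu,\cV_1\cap\cP)=0\},& p&=\dim\cU_3 .
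\end{align*}
The form $M_2$ induces maps $f:\cP\to\cU_3^*$ and $g:\cQ\to\cV_3^*$ into the dual spaces. Define
\begin{align*}
\kappa(\cS)&=\min\{\dim f(\cS),\dim c(\cS)\}\quad\text{for }\cS\subseteq\cP,\\
\kappa(\cS)&=\min\{\dim g(\cS),\dim b(\cS)\}\quad\text{for }\cS\subseteq\cQ .
\end{align*}
Finally, let $\cP_0=\cP\cap\cQ^\circ$ and $\cQ_0=\cQ\cap\cP^\circ$, and let $\rho$ be the rank of $M$ on $\cQ\times\cP$.

\begin{theorem}\label{th:three}
$\nu^*\le3$ if and only if the following conditions hold.
\begin{itemize}
\item[(a)] $\kappa(\cP)=p$ and $\kappa(\cQ)=q$.
\item[(b)] $\dim\cU_1+q\le\dim\cV_1+\dim c(\cV)$ and\\ $\dim\cV_1+p\le\dim\cU_1+\dim b(\cU)$.
\item[(c)] $p+q\le\rho+\kappa(\cP_0)+\kappa(\cQ_0)$.
\end{itemize}
\end{theorem}

The matrices $E,A,B,C$ and $E^\dagger$ are consistently block diagonal. Every space above is therefore a direct sum over the subsystems, and every dimension and rank is a sum of subsystem contributions. The minima defining $\kappa$ are taken after summation. For subsystems of bounded size, Theorems \ref{th:two} and \ref{th:three} can thus be checked with $O(N)$ arithmetic operations.

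\section{Low Index Constructibility in Polynomial Time}

We now turn to finding an SCM. In this section the subsystem matrices are rational, and running time is measured in the length of their binary description.

\begin{theorem}\label{th:alg}
There is a randomized polynomial time algorithm with the following property. If $\nu^*$ is finite, then with probability at least $1/2$ it returns an SCM $\Phi$, with entries in the fixed field $\mathbb K$, such that
\begin{equation}\label{eq:guar}
\nu(\Phi)\le\max\{\nu^*,\ 2\nu^*-4\}.
\end{equation}
In particular, deciding $\nu^*\le k$ belongs to RP for each $k\le4$.
\end{theorem}

The idea is as follows. A constant SCM transfers every linear relation among the coefficients of $z$, expanded in powers of $s$, to the coefficients of $v$. Once these relations are fixed, the equality constraints become linear. For three consecutive coefficients, Lemma \ref{lem:finite} leaves only polynomially many patterns of relations, and all of them can be tried. Such a stratification by isomorphism type is familiar for quiver Grassmannians \cite{CFR}. The exponent of the resulting running time is large, and no attempt is made to reduce it.

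The next theorem shows that (\ref{eq:guar}) is the exact limit.

\begin{theorem}\label{th:hard}
The following statements hold, even for $N=1$ and for subsystems that are regular under every SCM.
\begin{itemize}
\item For each fixed $k\ge5$, it is NP-hard to distinguish $\nu^*=k$ from $\nu^*\ge2k-4$.
\item For each fixed $k\ge6$, it is $\exists\mathbb R$-hard to distinguish $\nu^*=k$ from $\nu^*\ge2k-5$, and deciding $\nu^*\le k$ is $\exists\mathbb R$-complete.
\end{itemize}
\end{theorem}

The index of a given SCM is computable in polynomial time by Lemma \ref{lem:chain}. Hence, unless NP\,=\,RP, the right hand side of (\ref{eq:guar}) cannot be lowered for any single value of $\nu^*$. Under the same assumption, efficiently verifiable conditions like those of Section III do not exist for index five or higher.

\section{Concluding Remarks}

For a square NDS with unrestricted constant connections, constructibility with index at most two or three has been reduced to computations on individual subsystems. The best index guarantee available in randomized polynomial time has been shown to be $\max\{\nu^*,2\nu^*-4\}$, provided that NP differs from RP.

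Several questions remain. It is open whether index four can be decided deterministically in polynomial time, and whether index five is $\exists\mathbb R$-complete. Prescribed topologies and additional decentralized feedbacks have not been treated. Finally, an SCM that improves on the generic index satisfies exact algebraic equations, so the effect of small errors in it deserves study.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proof of Some Technical Results}

For a regular NDS, put $G_\Phi=CR_\Phi B$. Let $\gamma$ be its $(i,j)$ entry and let $\Phi^+=\Phi+e_je_i^T$. Then
\begin{equation}\label{eq:det}
\det(sE-A_{\Phi^+})=(1-\gamma)\det(sE-A_\Phi).
\end{equation}
If $\gamma\not\equiv1$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R_{\Phi^+}=R_\Phi+R_\Phi Be_j(1-\gamma)^{-1}e_i^TCR_\Phi .
\end{equation}

\pf{Proof of Theorem \ref{th:bound}}
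For a regular NDS, $\col\{R_\Phi,-\Phi CR_\Phi\}$ is a right inverse of $[sE-A\ \ B]$ of degree at most $\nu(\Phi)-1$. Its diagonal blocks give right inverses for the subsystems. Thus $\alpha\le\nu^*-1$, and dually $\beta\le\nu^*-1$.

Conversely, let $\alpha$ and $\beta$ be finite. Lemma \ref{lem:rank}, applied at a generic real $s$, shows that some SCM gives a regular NDS. A generic $\Phi$ maximizes the degree of $\det(sE-A_\Phi)$, so that $G_\Phi$ is proper by (\ref{eq:det}). Choose $X,\Xi$ of degree at most $\alpha$ and $Y,H$ of degree at most $\beta$ with
\[
(sE-A)X-B\Xi=I,\qquad Y(sE-A)-HC=I .
\]
Multiplying these identities by $R_\Phi$ gives
\begin{align*}
R_\Phi&=X+R_\Phi B(\Phi CX-\Xi),\\
R_\Phi B&=YB+(YB\Phi-H)G_\Phi .
\end{align*}
Hence $\deg R_\Phi\le\alpha+\beta$. \epf

Three lemmas are needed for Theorems \ref{th:two} and \ref{th:three}. Define
\begin{gather*}
V_\Phi=\{(x,v)\in\cV\mid v=\Phi Cx\},\\
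U_\Phi=\{(y,\eta)\in\cU\mid \eta=yB\Phi\},\\
V'_\Phi=V_\Phi\cap U_\Phi^\circ,\qquad U'_\Phi=U_\Phi\cap V_\Phi^\circ .
\end{gather*}
Let the columns of $E_R$ and the rows of $E_L$ be bases of the right and left null spaces of $E$. Then $V_\Phi$ and $U_\Phi$ are identified with the two null spaces of the square matrix $\Omega_\Phi=E_LA_\Phi E_R$. They have equal dimensions, and so do $V'_\Phi$ and $U'_\Phi$.

\begin{lemma}\label{lem:real}
Subspaces $V\subseteq\cV$ and $U\subseteq\cU$ equal $V_\Phi$ and $U_\Phi$ for some $\Phi$, if and only if $\dim V=\dim U$, $V\cap\nul(c)=\cV_1$ and $U\cap\nul(b)=\cU_1$.
\end{lemma}

\pf{Proof} Necessity is immediate. For sufficiency, consider the equations $\Phi Cx=v$ on $V$ and $yB\Phi=\eta$ on $U$. Each family is solvable by assumption. They are compatible, because $yBv=-yAx=\eta Cx$ on $\cU\times\cV$. Hence they have a common solution $\Phi_0$. All matrices $\Phi_0+P\Delta Q$ are also solutions, where $Q$ has null space $c(V)$ and $P$ has left null space $b(U)$.

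By Lemma \ref{lem:rank}, the least nullity of $\Omega_\Phi$ over these solutions is the larger of the dimensions of
\[
\{\xi\in V_{\Phi_0}\mid c(\xi)\in c(V)\}
\]
and of its left counterpart. An element of this space differs from an element of $V$ by an element of $\cV_1\subseteq V$. The space is therefore $V$, and its counterpart is $U$. A solution of least nullity has $V_\Phi=V$ and $U_\Phi=U$. \epf

\begin{lemma}\label{lem:test}
$\nu(\Phi)=1$ if and only if $V_\Phi=\{0\}$, and $\nu(\Phi)\le2$ if and only if $V'_\Phi=\{0\}$. There is a bilinear form $M_\Phi$ on $U'_\Phi\times V'_\Phi$ that is nondegenerate if and only if $\nu(\Phi)\le3$. It agrees with $M_2$ whenever one argument lies in $\cV_2$ or $\cU_2$.
\end{lemma}

\pf{Proof} Identify $x_1$ with $(x_1,\Phi Cx_1)$, and $y_1$ with $(y_1,y_1B\Phi)$. Then $V_\Phi$ and $U_\Phi$ consist of the first members of chains of length two. For such chains, $y_1A_\Phi x_2=M(\mu,\xi)$. By Lemma \ref{lem:chain} and its transpose, $V'_\Phi$ and $U'_\Phi$ consist of the first members of chains of length three. For these, put
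\begin{equation}\label{eq:MPhi}
M_\Phi(\mu,\xi)=y_1A_\Phi x_3=y_2A_\Phi x_2=y_3A_\Phi x_1 .
\end{equation}
The outer expressions show that the value depends only on $y_1$ and $x_1$. The three index tests now follow from Lemma \ref{lem:chain}. For $\xi\in\cV_2$, take $x_2$ from (\ref{eq:x2}) and $x_3=E^\dagger Ax_2$. This gives $M_\Phi(\mu,\xi)=M_2(\mu,\xi)$. The case $\mu\in\cU_2$ is dual. \epf

\begin{lemma}\label{lem:pert}
Assume that for some $\Phi$, the form $M_\Phi$ has no nonzero right null vector in $\cU^\circ$ and no nonzero left null vector in $\cV^\circ$. Then $\nu^*\le3$.
\end{lemma}

\pf{Proof} Let $\xi\in V'_\Phi$ start the chain $x_1,x_2,x_3$. For any $\mu=(y,\eta)\in\cU$ we have $yA_\Phi x_2=yEx_3=0$, so that
\[
M(\mu,\xi)=(yA+\eta C)x_2=(\eta-yB\Phi)Cx_2 .
\]
A row $\theta$ has the form $\eta-yB\Phi$ with $\mu\in\cU$ exactly when $\theta CE_R$ is in the row space of $\Omega_\Phi$. This means that $\theta$ annihilates $c(V_\Phi)$. Therefore
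\begin{equation}\label{eq:char}
\xi\in\cU^\circ\iff Cx_2\in c(V_\Phi).
\end{equation}
Dually, $\mu\in U'_\Phi$ lies in $\cV^\circ$ exactly when $y_2B\in b(U_\Phi)$.

Consider small $\Delta$ with $\Delta c(V_\Phi)=0$ and $b(U_\Phi)\Delta=0$. The null vectors of $\Omega_\Phi$ are preserved, and its nullity cannot increase. Hence $V_\Phi$, $U_\Phi$, $V'_\Phi$ and $U'_\Phi$ do not change when $\Phi$ is replaced by $\Phi+\Delta$. The second chain member can be chosen as a smooth function $x_2(\Delta)\in x_2+\nul(E)$ with $x_2(0)=x_2$. Since $y_1A_{\Phi+\Delta}=y_2E$ and $y_2A_\Phi=y_3E$, Equation (\ref{eq:MPhi}) gives
\[
M_{\Phi+\Delta}(\mu,\xi)=M_\Phi(\mu,\xi)+y_2B\Delta Cx_2(\Delta).
\]

Let $\mathcal F$ be the space of forms on $U'_\Phi\times V'_\Phi$ that vanish whenever $\xi\in\cU^\circ$ or $\mu\in\cV^\circ$. By (\ref{eq:char}) at $\Phi+\Delta$ and its dual at $\Phi$, the last term belongs to $\mathcal F$. Its derivative at zero is $\Delta\mapsto y_2B\Delta Cx_2$. By the same characterizations at $\Phi$, this derivative maps onto $\mathcal F$. The forms $M_{\Phi+\Delta}$ thus fill a neighborhood of $M_\Phi$ in $M_\Phi+\mathcal F$. By the assumption and Lemma \ref{lem:rank}, a generic member of this affine space is nondegenerate. Lemma \ref{lem:test} completes the proof. \epf

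Below, a subspace is said to \emph{separate} another one under a bilinear form if it annihilates no nonzero vector of the latter.

\pf{Proof of Theorem \ref{th:two}}
The first statement follows from Lemmas \ref{lem:real} and \ref{lem:test} with $V$ and $U$ zero.

If $\nu(\Phi)\le2$, then $M$ is nondegenerate on $U_\Phi\times V_\Phi$. Hence $\cV_2$ and $\cU_2$ are zero. Moreover, $U_\Phi/\cU_1$ separates $\cV_1\cap\cP$ and has dimension at most $\dim b(\cU)$. This and its dual give (\ref{eq:count}).

Conversely, assume the stated conditions. A generic $\cX\subseteq\cU$ of dimension $\dim(\cV_1\cap\cP)$ separates $\cV_1\cap\cP$, and $b$ is injective on it. Choose $\cY\subseteq\cV$ dually for $\cU_1\cap\cQ$. Put $U=\cU_1\oplus\cX$ and $V=\cV_1\oplus\cY$. Both have dimension $\dim\cU_1+\dim\cV_1$ minus the rank of $M$ on $\cU_1\times\cV_1$. By Lemma \ref{lem:real}, they come from an SCM.

Let $\xi\in V$ be annihilated by $U$. Pairing with $\cU_1\cap\cQ$ shows that its $\cY$-component is zero. Pairing with $\cU_1$ then gives $\xi\in\cV_1\cap\cP$, and pairing with $\cX$ gives $\xi=0$. By Lemma \ref{lem:test}, the index is at most two. \epf

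\pf{Proof of Theorem \ref{th:three}}
Assume that $\nu(\Phi)\le3$. By Lemma \ref{lem:test}, the space $U'_\Phi\subseteq\cQ$ separates $\cV_3$ under $M_2$. It therefore contains a $q$ dimensional subspace $\cX$ on which $g$ is bijective. If $\mu\in\cX$ and $b(\mu)=0$, then $\mu\in\cU_1\cap\cQ$, so that $g(\mu)=0$ and $\mu=0$. Dually, $V'_\Phi$ contains a suitable subspace $\cY$. Altogether,
\begin{equation}\label{eq:XY}
\begin{gathered}
\cX\subseteq\cQ,\ \ \dim\cX=q,\ \ g\text{ and }b\text{ injective on }\cX,\\
\cY\subseteq\cP,\ \ \dim\cY=p,\ \ f\text{ and }c\text{ injective on }\cY,\\
M(\cX,\cY)=0 .
\end{gathered}
\end{equation}
This gives (a). Condition (b) follows from $\cU_1\oplus\cX\subseteq U_\Phi$ and $\dim U_\Phi=\dim V_\Phi\le\dim\cV_1+\dim c(\cV)$, together with the dual relations. The images of $\cX$ and $\cY$ in $\cQ/\cQ_0$ and $\cP/\cP_0$ annihilate each other under a nondegenerate form of rank $\rho$. Their dimensions are at least $q-\kappa(\cQ_0)$ and $p-\kappa(\cP_0)$. This gives (c).

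The converse is proved in three steps.

\emph{Step 1: subspaces satisfying (\ref{eq:XY}).}
Put $r=p-\kappa(\cP_0)$ and $r'=q-\kappa(\cQ_0)$. Both are nonnegative, and $r+r'\le\rho$ by (c). Choose complements of $\cP_0$ in $\cP$ and of $\cQ_0$ in $\cQ$, with bases that are dual under $M$. Let $S$ be an invertible $\rho\times\rho$ matrix. Span $\cY$ by $\kappa(\cP_0)$ vectors of $\cP_0$ and by the first $r$ columns of $S$, each shifted by a vector of $\cP_0$. Span $\cX$ likewise, using $\cQ_0$ and the last $r'$ rows of $S^{-1}$. Then $M(\cX,\cY)=0$ for all choices.

The last $r$ generators of $\cY$ range over a dense set of $r$-tuples in $\cP$. Since $\kappa(\cP_0)\le\dim f(\cP_0)$ and $p\le\dim f(\cP)$, the images under $f$ of all $p$ generators are independent for generic choices. The same holds for $c$, and dually for $g$ and $b$. A generic choice therefore gives (\ref{eq:XY}).

\emph{Step 2: equal dimensions.}
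Put $U=\cU_1\oplus\cX$ and $\bar V=\cV_1\oplus\cY$. By symmetry, assume that $h=\dim U-\dim\bar V\ge0$. From (\ref{eq:XY}),
\begin{align*}
\bar U:=U\cap\bar V^\circ&=(\cU_1\cap\cQ)\oplus\cX,\\
V':=\bar V\cap U^\circ&=(\cV_1\cap\cP)\oplus\cY,
\end{align*}
and $\dim\bar U-\dim V'=h$. Under $M_2$, the space $\bar U$ separates $\cV_2$ and $V'$ separates $\cU_2$.

Consider on $\bar U$ the functionals $M(\cdot,\cV)$ and $M_2(\cdot,\cV_2)$. Let $\mu$ be a common zero of them. Pairing with $\cV_3$ shows that its $\cX$-component is zero, so that $\mu\in\cU_2$. The common zeros are therefore separated by $V'/\cV_2$, and form a space of dimension at most $\dim V'-\dim\cV_2$. Hence the functionals span a space of dimension at least $h+\dim\cV_2$.

Choose $\xi_1,\dots,\xi_h\in\cV$ generically. Then the functionals $M(\cdot,\xi_j)$ on $\bar U$ are independent modulo $M_2(\cdot,\cV_2)$. By (b), $p+h\le\dim c(\cV)$, so that the vectors $c(\xi_j)$ are also independent modulo $c(\cY)$. Let $V$ be spanned by $\bar V$ and the $\xi_j$. Lemma \ref{lem:real} gives $\Phi$ with $V_\Phi=V$ and $U_\Phi=U$. By the independence of the functionals, $V'_\Phi=V'$, and
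\[
U'_\Phi=\{\mu\in\bar U\mid M(\mu,\xi_j)=0\text{ for all }j\}
\]
still separates $\cV_2$. It also contains $\cU_2$.

\emph{Step 3: application of Lemma \ref{lem:pert}.}
Let $\xi\in V'\cap\cU^\circ$ be a null vector of $M_\Phi$. Pairing with $\cU_3$ shows that its $\cY$-component is zero. Thus $\xi\in\cV_2$, and $\xi=0$ because $U'_\Phi$ separates $\cV_2$. Similarly, pairing a null vector $\mu\in U'_\Phi\cap\cV^\circ$ with $\cV_3$ gives $\mu\in\cU_2$, and $\mu=0$ because $V'$ separates $\cU_2$. Lemma \ref{lem:pert} gives $\nu^*\le3$. \epf

\pf{Proof of Theorem \ref{th:alg}}
For an integer $d\ge0$, put
\[
\ell=\min\{d,3\},\qquad a=d-\ell,\qquad D(s)=[s^{-a}I_n\ \ B],
\]
and let $m=n+n_v$ be the number of columns of $D$.

\emph{Step 1: a relaxed target.}
We claim that for $d=\nu^*-1$, some SCM gives a regular NDS with
\begin{equation}\label{eq:target}
\deg R_\Phi D\le d,\qquad \deg CR_\Phi D\le\ell .
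\end{equation}
Consider the SCMs giving a regular NDS with
\[
\deg R_\Phi\le d+a,\quad \deg R_\Phi B\le d,\quad \deg CR_\Phi\le d .
\]
An optimal SCM is one of them. Choose one that maximizes the degree of $\det(sE-A_\Phi)$. Suppose that an entry $\gamma$ of $G_\Phi$ of largest degree has $\deg\gamma>\ell$. The last term of (\ref{eq:SM}) then has degree at most $2d-\deg\gamma<d+a$. After multiplication by $B$ on the right or by $C$ on the left, its degree is at most $d$. Thus $\Phi^+$ obeys the same three bounds, and (\ref{eq:det}) contradicts maximality. Hence $\deg G_\Phi\le\ell$, and (\ref{eq:target}) follows.

\emph{Step 2: a list of subspaces.}
Write $w=s^{-1}$. Identify $\mathbb R^{\ell m}$ with the vector polynomials $u_0+u_1w+\dots+u_{\ell-1}w^{\ell-1}$ modulo $w^\ell$, and let $J$ be multiplication by $w$. Then $J^3=0$. The invertible maps commuting with $J$ are the multiplications by $m\times m$ polynomial matrices $S(w)$ with $S(0)$ invertible.

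Enumerate the direct sums of dimension $\ell m$ from the list of Lemma \ref{lem:finite}. Keep those whose Jordan blocks all have size $\ell$, and change bases so that their matrix is $J$. As the list is fixed, this takes polynomial time. It yields subspaces $K$ over $\mathbb K$, such that every real subspace of $\mathbb R^{\ell m}$ equals $S(w)K$ for one of them and some $S(w)$. Discard those of codimension larger than $n_z$. For each remaining $K$, fix an $n_z\times\ell m$ matrix $\Pi$ with null space $K$. When $\ell=0$, there is a single empty matrix $\Pi$.

\emph{Step 3: linear equations.}
Take as unknowns constant matrices $Z$ and $W$, of sizes $n_z\times n_z$ and $n_v\times n_z$, and the coefficients of
\[
X=\sum_{j=-a-1}^{d}X_js^j,\quad \Xi=\sum_{j=1}^{\ell}\Xi_js^j,\quad P=\sum_{j=-a}^{0}P_js^j .
\]
These three matrices have $m$ columns, and $n$, $n_v$ and $m$ rows respectively. Impose the homogeneous linear conditions
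\begin{equation}\label{eq:lin}
\begin{gathered}
CX_j=0\ \ (j>\ell),\qquad [CX_1\ \cdots\ CX_\ell]=Z\Pi,\\
[\Xi_1\ \cdots\ \Xi_\ell]=W\Pi,\\
\deg\big((sE-A)X-B\Xi-DP\big)\le-a-1 .
\end{gathered}
\end{equation}
Call a solution \emph{good} if $Z$ is invertible and, with $\Phi=WZ^{-1}$, the matrix $P_0-\col\{0,\Phi CX_0\}$ is invertible.

For a good solution, $\Xi_j=\Phi CX_j$ for $1\le j\le\ell$. Let $X_-$ denote the proper part of $X$. Then $(sE-A_\Phi)X$ differs from $D(P-\col\{0,\Phi CX_-\})$ by a term of degree at most $-a-1$. This term is $s^{-a}$ times a strictly proper matrix. Hence
\[
(sE-A_\Phi)X=D\tilde S,
\]
in which $\tilde S$ is proper and invertible at infinity. Since $D$ has full row rank, the NDS is regular. Moreover, $R_\Phi D=X\tilde S^{-1}$ has degree at most $d$. Every good solution therefore gives
\begin{equation}\label{eq:out}
\nu(\Phi)\le d+a+1 .
\end{equation}

Conversely, let $\Phi$ satisfy (\ref{eq:target}), and expand $X=R_\Phi DS(w)$ at infinity. The matrix $[CX_1\ \cdots\ CX_\ell]$ sends $u(w)$ to the coefficient of $s$ in $CR_\Phi DS(w)u(w)$. By Step 2, $S(w)$ can be chosen so that its null space is one of the listed $K$. The matrix then equals $Z\Pi$ for an invertible $Z$. Put $W=\Phi Z$, $\Xi_j=\Phi CX_j$ and $P=S(w)+\col\{0,\Phi CX_-\}$. Then $(sE-A)X-B\Xi=DP$. Truncating $X$ and $P$ to the prescribed powers gives a solution of (\ref{eq:lin}). It is good, because $P_0-\col\{0,\Phi CX_0\}=S(0)$.

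\emph{Step 4: the algorithm.}
For each $d=0,\dots,n-1$ and each listed $K$, compute a basis over $\mathbb K$ of the solutions of (\ref{eq:lin}). Choose a random integer combination of this basis. If $Z$ is invertible, compute $\Phi=WZ^{-1}$ and $\nu(\Phi)$. Return the best SCM found.

After clearing $\det Z$, goodness is the nonvanishing of a polynomial of degree at most $L=n_z+m(n_z+1)$ in the coefficients of the combination. By Steps 1 and 3, this polynomial is not identically zero for $d=\nu^*-1$ and some $K$. With coefficients drawn uniformly from $\{1,\dots,2L\}$, it is nonzero with probability at least $1/2$ \cite{Sch}. For this $d$, Equation (\ref{eq:out}) is (\ref{eq:guar}). All computations are linear algebra of polynomial size over a fixed number field. \epf

\pf{Proof of Theorem \ref{th:hard}}
Both reductions use the same subsystem. Let $H_1$ and $H_2$ be rational $\sigma\times\tau$ matrices of rank $\sigma$, with $0<\sigma<\tau$. Complete them to invertible matrices $F_1=\col\{H_1,*\}$ and $F_2=\col\{*,H_2\}$. Let $S(w)=\sum_{j=1}^4S_jw^j$ have rational $\tau\times\tau$ coefficients, and put $d=k-1$. The subsystem is
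\begin{align*}
0&=h_0, & \delta(h_{j-1})&=h_j,\\
\delta(r_1)&=F_1^{-1}\col\{h_d,v_2\}, & \delta(r_{l+1})&=r_l,\\
0&=o_0-v_1-\theta, & \delta(o_{j-1})&=o_j,
\end{align*}
with $1\le j\le d$ and $1\le l\le3$. Its outputs and the abbreviation $\theta$ are given by
\[
z_1=h_d,\qquad \col\{\theta,z_2\}=F_2\textstyle\sum_{j=1}^4S_jr_j .
\]
The vectors $h_j,z_1,z_2$ have dimension $\sigma$, the $r_j$ have dimension $\tau$, and $o_j,v_1,v_2,\theta$ have dimension $\tau-\sigma$. The subsystem is square.

Partition $\Phi$ according to $(v_1,v_2)$ and $(z_1,z_2)$, and put
\begin{gather*}
Y=F_1^{-1}\col\{I,\Phi_{21}\},\qquad X=[I\ \ \Phi_{12}]F_2,\\
Z=F_1^{-1}\begin{bmatrix}0&0\\0&\Phi_{22}\end{bmatrix}F_2 .
\end{gather*}
With $w=s^{-1}$, the transfer matrix from $h_d$ to $o_0$ is
\[
\Theta(w)=\Phi_{11}+XS(w)\big(I-ZS(w)\big)^{-1}Y .
\]
Let $\omega$ be its order of vanishing at $w=0$, with $\omega=\infty$ if $\Theta\equiv0$.

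Add a forcing term to every equation. The three rows of equations can be solved uniquely in turn, the middle one being a state space model. The NDS is therefore always regular. Up to sign, the transfer matrices from the first equation to $h_d$ and $o_d$ are $s^dI$ and $s^{2d}\Theta$. Every other block of $R_\Phi$ either has degree at most $d$ or equals $\pm s^j\Theta$ with $j<2d$. Hence
\begin{equation}\label{eq:nu}
\nu(\Phi)=\max\{k,\ 2k-1-\omega\}.
\end{equation}
In particular, $\nu(\Phi)=2k-1$ whenever $\Phi_{11}\ne0$.

Call a subspace of $\mathbb R^\tau$ \emph{feasible} if it is invariant under all $S_j$, and both $H_1$ and $H_2$ map it bijectively onto $\mathbb R^\sigma$. As $\Phi_{21}$ varies, $\spn(Y)$ ranges over all subspaces on which $H_1$ is bijective. As $\Phi_{12}$ varies, $\nul(X)$ does the same for $H_2$. Given a feasible subspace, make both equal to it and set $\Phi_{11}$ and $\Phi_{22}$ to zero. Then $\Theta\equiv0$, so that $\nu^*=k$. Note also that $XY=0$ implies $\spn(Y)=\nul(X)$, as both have dimension $\sigma$.

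\emph{NP-hardness.}
Take $S(w)=w^2I+w^3S_3$. Then
\[
\Theta=\Phi_{11}+w^2XY+w^3XS_3Y+O(w^4).
\]
If $\omega\ge4$, then $\spn(Y)$ is feasible. By (\ref{eq:nu}), absence of a feasible subspace therefore gives $\nu^*\ge2k-4$.

Consider an instance of three-dimensional matching \cite{Karp}, with triples $(a_j,b_j,c_j)\in\{1,\dots,t\}^3$, $j=1,\dots,L$. Excluding trivial instances, assume that $L>t$ and that every value occurs in each position. Put $\sigma=2t$, $\tau=2L$ and
\[
S_3=\diag\left\{\begin{bmatrix}0&-j\\ j&0\end{bmatrix}\Bigg|_{j=1}^L\right\}.
\]
The polynomials $\lambda^2+j^2$ are distinct and irreducible over the reals. The real invariant subspaces of $S_3$ are thus the sums of some of the $L$ coordinate planes. Let $H_1$ send the two basis vectors of the $j$-th plane to $e_{a_j}$ and $e_{t+b_j}$. Let $H_2$ send them to $e_{a_j}$ and $e_{t+c_j}$. Both matrices have rank $\sigma$. They are both bijective on a sum of planes exactly when the corresponding triples form a perfect matching. This proves the first statement.

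\emph{$\exists\mathbb R$-hardness.}
Take $S(w)=wI+w^3S_3+w^4S_4$. The coefficients of $w,\dots,w^4$ in $\Theta$ are
\begin{gather*}
XY,\qquad XZY,\qquad X(S_3+Z^2)Y,\\
X(S_4+ZS_3+S_3Z+Z^3)Y .
\end{gather*}
If all of them vanish, then $\spn(Y)=\nul(X)$. This space is successively seen to be invariant under $Z$, $S_3$ and $S_4$, so it is feasible. Absence of a feasible subspace therefore gives $\omega\le4$ for every $\Phi$, and $\nu^*\ge2k-5$.

It is $\exists\mathbb R$-complete to decide whether rational quadratic equations $u^T\Gamma_lu=0$ have a real solution $u=\col\{u_0,\dots,u_t\}$ with $u_0=1$, where $t\ge1$ \cite{SS}. We encode them by Reineke's use of rank one matrices \cite{Rei}. Let $\mathcal W$ be the space of all $(\Lambda,u)$, in which $\Lambda$ is symmetric with indices $0,\dots,t$. Let $T_1,\dots,T_L$ be the operators sending $(\Lambda,u)$ to
\[
(\Lambda,0),\qquad(0,\Lambda e_j),\qquad(0,\operatorname{tr}(\Gamma_l\Lambda)e_1),
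\]
for all $j$ and $l$. Put $H(\Lambda,u)=(\Lambda_{00},u_0)$.

Suppose that $H$ is bijective on a common invariant subspace. By the first operator, this subspace has a basis $(\Lambda,0)$, $(0,u)$ with $\Lambda_{00}=u_0=1$. By the second group, every column of $\Lambda$ is a multiple of $u$, so that $\Lambda=uu^T$. Since $e_1$ is not a multiple of $u$, the third group gives $u^T\Gamma_lu=0$. Conversely, every solution $u$ gives such a subspace.

To pass to two operators, work on $\mathcal W^L$. Put $S_3=\diag\{I,2I,\dots,LI\}$. Let $S_4$ have diagonal blocks $T_1,\dots,T_L$ and identity blocks elsewhere. An invariant subspace of $S_3$ is a direct sum $\cY_1\oplus\dots\oplus\cY_L$. It is invariant under $S_4$ exactly when all $\cY_j$ coincide and are invariant under every $T_j$. With $H_1=H_2=\diag\{H,\dots,H\}$, a feasible subspace thus exists exactly when the quadratic equations are solvable.

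Finally, by Lemma \ref{lem:chain}, $\nu(\Phi)\le k$ means that each coordinate of $x_1$ is a linear combination of the equations of a chain of length $k+1$. This is a system of polynomial size, quadratic in $\Phi$ and the multipliers. Deciding $\nu^*\le k$ therefore belongs to $\exists\mathbb R$. Since $2k-5>k$ for $k\ge6$, it is $\exists\mathbb R$-complete for these $k$. \epf

\begin{thebibliography}{99}
\bibitem{Dai} L.~Dai, \emph{Singular Control Systems}. Springer, 1989.
\bibitem{KM} P.~Kunkel and V.~Mehrmann, \emph{Differential-Algebraic Equations: Analysis and Numerical Solution}. European Mathematical Society, 2006.
\bibitem{BMN} A.~Bunse-Gerstner, V.~Mehrmann and N.~K.~Nichols, ``Regularization of descriptor systems by output feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~39, pp.~1742--1748, 1994.
\bibitem{Zhou} T.~Zhou, ``Constructibility of a causal/impulse free NDS using descriptor form subsystems,'' arXiv:2004.12282, 2020.
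\bibitem{BGM} R.~Byers, T.~Geerts and V.~Mehrmann, ``Descriptor systems without controllability at infinity,'' \emph{SIAM J. Control Optim.}, vol.~35, pp.~462--479, 1997.
\bibitem{YW} R.~Yu and D.~Wang, ``On impulsive modes of linear singular systems subject to decentralized output feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{IT} S.~Iwata and M.~Takamatsu, ``Index minimization of differential-algebraic equations in hybrid analysis for circuit simulation,'' \emph{Math. Program.}, vol.~121, pp.~105--121, 2010.
\bibitem{Lof} J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.
\bibitem{ACNT} A.~A.~Ahmadi, A.~Chaudhry, I.~Narang and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.
\bibitem{Boos} M.~Boos, ``Finite parabolic conjugation on varieties of nilpotent matrices,'' \emph{Algebr. Represent. Theory}, vol.~17, pp.~1657--1682, 2014.
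\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}, ``Fixed points, Nash equilibria, and the existential theory of the reals,'' \emph{Theory Comput. Syst.}, vol.~60, pp.~172--193, 2017.
\bibitem{Gan} F.~R.~Gantmacher, \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.
\bibitem{Tian} Y.~Tian, ``Upper and lower bounds for ranks of matrix expressions using generalized inverses,'' \emph{Linear Algebra Appl.}, vol.~355, pp.~187--214, 2002.
\bibitem{CFR} G.~Cerulli Irelli, E.~Feigin and M.~Reineke, ``Quiver Grassmannians and degenerate flag varieties,'' \emph{Algebra Number Theory}, vol.~6, pp.~165--194, 2012.
\bibitem{Sch} J.~T.~Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, pp.~701--717, 1980.
\bibitem{Karp} R.~M.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.
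\bibitem{Rei} M.~Reineke, ``Every projective variety is a quiver Grassmannian,'' \emph{Algebr. Represent. Theory}, vol.~16, pp.~1313--1314, 2013.
\end{thebibliography}

\end{document}
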